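# Breaking the Adversarial Toleration Barrier with One Determinant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soleymani, Ali, Mahdavifar and Avestimehr showed that folded Lagrange coded computing (FLCC) tolerates almost twice as many adversarial workers as Lagrange coded computing, provided that the master node performs a few evaluations itself. Their proof runs a list decoder for folded Reed-Solomon codes and prunes its output. We prove their theorem without a list decoder, by comparing the degree of one determinant with its number of roots. The proof is self-contained and keeps their threshold, field size and number of extra evaluations. Stragglers need no separate argument, and one set of extra evaluation points serves all entries of the output. An appendix recovers their bound on the decoding time by the known interpolation method.

## I. Introduction

Coded computing uses redundancy to protect a distributed computation against slow, curious and malicious machines. In a common architecture, a master node sends encoded data to $N$ workers, whose correct answers are evaluations of a single polynomial. Recovering the outcome is then a Reed-Solomon (RS) decoding problem, in which a straggler is an erasure and an adversary is an error. Hence Lagrange coded computing (LCC) [2] spends one additional worker per straggler and two per adversary.

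Soleymani *et al.* [1] removed this factor of two asymptotically. In their scheme, FLCC, the answers form a folded RS (FRS) codeword, and the master computes a few evaluations as side information. Their main result [1, Theorem 3] gives the number of adversaries that FLCC tolerates. Most of the work in its proof is done by the list decoder of Guruswami and Wang [4], [5].

How much of that machinery does the threshold require? We show that it suffices to count the roots of one explicit polynomial. This is how unique decodability of RS codes is proved, with the difference of two candidate polynomials now replaced by a determinant of $s+1$ candidates.

### A. Our contributions

1) We give a short proof of the FLCC theorem at full strength (Theorem 2). It invokes no external result. The interpolation step, the functional equation, the triangular system that solves it and the separate treatment of erasures are all replaced by Lemma 1.

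2) We show that $s-1$ extra evaluation points suffice for the whole output matrix. In [1], decoding is done entry by entry, and the points selected for different entries need not coincide.

The FLCC theorem makes no claim about running time, and the short proof finds the candidates by exhaustive search. The auxiliary result [1, Theorem 1] also asserts a decoding cost of $O(n^2+sk^2)$. We prove this bound in the Appendix so that no part of that statement is lost. There we follow the method of [4], [5] and claim no new idea. The probabilistic variant [1, Theorem 2] is not needed for the FLCC theorem and is not treated.

### B. Related work

Guruswami and Rudra [3] proved that FRS codes achieve list-decoding capacity. Using an interpolation step due to Vadhan [6], Guruswami [4] and Guruswami and Wang [5] showed that the codewords near a received word lie in an affine space of small dimension. The statement of Lemma 1 is the non-algorithmic part of their theorem, with erasures allowed as in [1]. Decoding with side information was studied in [7], and the idea of choosing evaluation points that separate the affine space is from [1].

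The closest proof technique is that of Guruswami and Kopparty [8], who counted the roots of a folded Wronskian with multiplicity to construct subspace designs. Srivastava [9] and Chen and Zhang [10] applied this technique to list sizes; see [11] for an exposition. The optimal list size in [10] offers a second route to the FLCC threshold. In the simplified form of [11], that route needs the subspace design bound and then an induction over agreement graphs.

Our determinant is a folded Wronskian, and our count is the affinely independent case of the Chen-Zhang bound [11, Lemma 5.2]. We do not claim the technique as new. Our observation is that FLCC needs only this case, and that it can be read directly from coinciding rows, without the subspace design bound or the induction.

Sections II and III fix the notation and describe FLCC. Section IV contains the determinant argument, Section V derives the main theorem, and Section VI concludes.

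## II. Background

### A. FRS codes

We write $[N]=\{1,\dots,N\}$. Let $\gamma$ be a primitive element of $\mathbb F_q$, let $1\le k\le n=mN\le q-1$, and let $\mathbb F$ be a finite field containing $\mathbb F_q$. For $i\in[N]$, the $i$-th *block* is the sequence of points
$$\gamma^{m(i-1)},\ \gamma^{m(i-1)+1},\ \dots,\ \gamma^{mi-1}.$$
These $n$ points are distinct.

**Definition 1** ([3]). The $m$-folded RS codeword of a polynomial $f\in\mathbb F[X]$ of degree less than $k$ has $N$ symbols, the $i$-th being the $m$ values of $f$ on block $i$. The rate is $R=k/n$.

The usual case is $\mathbb F=\mathbb F_q$. A larger $\mathbb F$ will let us treat a matrix as a single scalar. Evaluation points always lie in $\mathbb F_q$.

### B. Lagrange coded computing

Let $g:\mathbb F_q^{a\times b}\to\mathbb F_q^{a'\times b'}$ be a map whose entries are polynomials of total degree at most $D_2$. The master wants the values of $g$ on a batch of matrices. A scheme is *$S$-resilient* and *$A$-secure* if the master recovers these values from any $N-S$ answers, of which up to $A$ are arbitrary. It is *$T$-private* if the joint distribution of the shares of any $T$ workers does not depend on the data. For a batch of $K$ matrices, LCC has these properties when [2]
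$$N\ge (K+T-1)D_2+S+2A+1. \tag{1}$$

## III. System Model

We recall FLCC from [1]. The data are $mK$ matrices $\mathbf X_1,\dots,\mathbf X_{mK}$. Fix distinct points $\beta_1,\dots,\beta_{m(K+T)}\in\mathbb F_q$ outside the $N$ blocks. The master draws independent uniform matrices $\mathbf Z_1,\dots,\mathbf Z_{mT}$ and forms the matrix polynomial $u$ of degree less than $m(K+T)$ with
$$u(\beta_j)=\mathbf X_j\quad (j\in[mK]),\qquad u(\beta_{mK+j})=\mathbf Z_j\quad (j\in[mT]).$$

Worker $i$ receives the values of $u$ on block $i$ and applies $g$ to each. An honest worker therefore returns the values of $f=g\circ u$ on its block. Recovering $f$ completes the task, since $f(\beta_j)=g(\mathbf X_j)$ for $j\in[mK]$.

After receiving the answers, the master may choose a few points $\lambda\in\mathbb F_q$ and compute $f(\lambda)=g(u(\lambda))$ itself. Each such *extra evaluation* applies $g$ once, whereas each worker applies it $m$ times.

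## IV. Decoding FRS Codes with Side Information

Fix a received word $\mathbf y$ in which $S$ symbols are erased and $M=N-S$ are present. Let $s\in[m]$, put $w=m-s+1$, and let $A\ge0$ be an integer with
$$A\le\frac{s}{s+1}\Bigl(M-\frac{k}{w}\Bigr). \tag{2}$$

**Definition 2.** A *candidate* is a polynomial in $\mathbb F[X]$ of degree less than $k$ whose codeword agrees with $\mathbf y$ in at least $M-A$ of the present symbols.

**Lemma 1.** *If (2) holds, then any $s+1$ candidates are affinely dependent over $\mathbb F$.*

*Proof.* Suppose that $f_0,\dots,f_s$ are affinely independent candidates, and let
$$W(X)=\det\begin{bmatrix}
1&f_0(X)&f_0(\gamma X)&\cdots&f_0(\gamma^{s-1}X)\\
\vdots&\vdots&\vdots&&\vdots\\
1&f_s(X)&f_s(\gamma X)&\cdots&f_s(\gamma^{s-1}X)
\end{bmatrix}.$$

*$W$ is nonzero and has degree less than $sk$.* The span of $f_1-f_0,\dots,f_s-f_0$ has a basis of monic polynomials $h_1,\dots,h_s$ with distinct degrees $d_1,\dots,d_s<k$. Subtracting the top row from the others and changing basis shows that $W$ is a nonzero constant times $\det[h_j(\gamma^\ell X)]_{j\in[s],\,0\le\ell<s}$. This determinant has degree at most $d_1+\dots+d_s<sk$. Its coefficient of $X^{d_1+\dots+d_s}$ is the Vandermonde determinant $\det[\gamma^{\ell d_j}]$, which is nonzero because the $\gamma^{d_j}$ are distinct.

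*$W$ has at least $sk$ roots, counted with multiplicity.* Let $c_i$ of the polynomials $f_0,\dots,f_s$ agree with $\mathbf y$ on the present block $i$. If $x$ is one of the first $w$ points of this block, then $x,\gamma x,\dots,\gamma^{s-1}x$ all lie in the block, so the corresponding $c_i$ rows coincide at $X=x$. Subtracting one of them from the others makes $c_i-1$ rows divisible by $X-x$. Thus $W$ vanishes at $x$ to order at least $c_i-1$, a bound that holds trivially when $c_i=0$. Since $\sum_i c_i\ge(s+1)(M-A)$, the number of roots is at least
$$w\sum_i(c_i-1)\ \ge\ w\bigl(sM-(s+1)A\bigr)\ \ge\ sk,$$
where the last inequality is (2). This is a contradiction. $\blacksquare$

For $s=1$ we have $W=f_1-f_0$, and this is the usual proof of unique decodability. For larger $s$, each extra evaluation removes one dimension of ambiguity.

**Theorem 1.** *If (2) holds, then from $\mathbf y$ alone one can choose a set $\Lambda\subseteq\mathbb F_q$ of at most $s-1$ points such that every candidate $f$ is determined by $\mathbf y$ and the values of $f$ on $\Lambda$.*

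*Proof.* By Lemma 1, the differences of candidates span a space $V$ of dimension at most $s-1$. If $V\ne\{0\}$, take a nonzero $h\in V$. Since $\deg h<q$, there is $\lambda\in\mathbb F_q$ with $h(\lambda)\neq0$. Add $\lambda$ to $\Lambda$ and replace $V$ by $\{v\in V:v(\lambda)=0\}$, which lowers its dimension by one. After at most $s-1$ steps we reach $\{0\}$. Hence two candidates that agree on $\Lambda$ are equal. $\blacksquare$

The candidates can be listed by interpolating from each set of $M-A$ present blocks. The following statement, proved in the Appendix, avoids this search. It is not used in the proof of Theorem 2.

**Proposition 1.** *A set $\Lambda$ as in Theorem 1 can be chosen, and $f$ recovered, deterministically with $O(n^2+sk^2)$ operations in $\mathbb F$.*

For $S=0$, condition (2) reads $\frac AN\le\frac{s}{s+1}\bigl(1-\frac{mR}{m-s+1}\bigr)$. Thus Theorem 1 and Proposition 1, with $\mathbb F=\mathbb F_q$, give [1, Theorem 1].

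## V. Folded Lagrange Coded Computing

We now prove the main theorem. Put
$$k=\bigl(m(K+T)-1\bigr)D_2+1,\qquad r=\frac{(K+T-\frac1m)D_2+1}{N-S},$$
where $r$ is the *modified rate* of [1].

**Theorem 2.** *Let $s\in[m]$, and suppose that*
$$\frac{A}{N-S}\le\frac{s}{s+1}\Bigl(1-\frac{mr}{m-s+1}\Bigr), \tag{3}$$
*or, more generally, that (2) holds. Then FLCC computes $g(\mathbf X_1),\dots,g(\mathbf X_{mK})$ with at most $s-1$ extra evaluations, and it is $S$-resilient, $A$-secure and $T$-private.*

*Proof.* Since $mr(N-S)=k+m-1\ge k$, condition (3) implies (2). Also, (2) implies $k\le wM\le n$, so Section IV applies.

*Recovery.* Identify $\mathbb F_q^{a'\times b'}$ with the field $\mathbb F$ of size $q^{a'b'}$ by any $\mathbb F_q$-linear bijection. Applied to coefficients, this turns $f=g\circ u$ into a polynomial in $\mathbb F[X]$ of degree less than $k$, and it commutes with evaluation at points of $\mathbb F_q$. At most $A$ of the $N-S$ answers are wrong, so $f$ is a candidate. By Theorem 1, the master recovers $f$ with at most $s-1$ extra evaluations.

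*Privacy.* We argue as in [1], [2]. Fix the data and a set of $T$ workers, and consider the map from the $mT$ masks to the $mT$ matrices these workers receive. If two choices of masks give the same shares, then the two encoding polynomials agree at $mT$ block points and at $\beta_1,\dots,\beta_{mK}$. Their degrees are less than $m(K+T)$, so they are equal, and so are the masks. The map is therefore injective, and hence bijective. The shares are thus uniform whatever the data are. $\blacksquare$

In [1, Theorem 3], condition (3) is stated for a particular value $s^*\in[m]$, chosen to maximize its right-hand side. Theorem 2 holds for every $s\in[m]$ and so contains that result. The asymptotic form in [1] also follows.

**Corollary 1.** *Let $0<\epsilon<1$, $s=\lceil1/\epsilon\rceil$ and $m=s^2$. Then FLCC tolerates $A$ adversaries whenever*
$$0\le A\le(1-\epsilon)(N-S)-(K+T)D_2-1.$$
*The number of extra evaluations is less than $\epsilon m$.*

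*Proof.* Here $(s+1)w=s^3+1>sm$, so $\frac{s}{s+1}\cdot\frac kw\le\frac km\le(K+T)D_2+1$. Together with $\frac{s}{s+1}\ge1-\epsilon$, this gives (2). Finally, $(s-1)/m<1/s\le\epsilon$. $\blacksquare$

**Remark 1.** The gain over (1) can be seen in the root count. Each present block contributes up to $sw$ roots of $W$, and each unit of $A$ removes at most $(s+1)w$. An adversary therefore costs $1+1/s$ workers, which is $2$ for $s=1$ and tends to the cost of a straggler as $s$ grows.

## VI. Conclusion

We derived the adversarial threshold of FLCC from one fact: $s+1$ affinely independent candidates would give a nonzero determinant with more roots than its degree. The candidates therefore differ in at most $s-1$ dimensions, and $s-1$ evaluations at the master separate them. The list-decoding algorithm is needed only to make the recovery fast.

## Appendix

The method below is that of [4]–[6]. We use one external result, only to solve a linear system faster than by Gaussian elimination.

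**Fact** ([12, Theorem 1.3], for a diagonal multiplication matrix). *Let $\nu>\mu$. Given distinct $x_1,\dots,x_\nu\in\mathbb F$, a matrix $(v_{ij})\in\mathbb F^{\nu\times\mu}$ and integer weights $\delta_1,\dots,\delta_\mu$, consider the nonzero $(p_1,\dots,p_\mu)\in\mathbb F[X]^\mu$ with $\sum_jv_{ij}p_j(x_i)=0$ for all $i$. One that minimizes $\max_j(\deg p_j+\delta_j)$ can be found deterministically with $\mu^{\omega-1}\nu(\log\nu)^{O(1)}$ operations, where one may take $\omega=\log_27$.*

The solution is a row of least weighted degree in the basis computed in [12].

*Proof of Proposition 1.* Put $t=(M-A)w$. Then (2) is equivalent to
$$Aw\le s(t-k). \tag{4}$$
In particular, $t\ge k$ and $M-A\ge1$. We may assume $s<2\sigma$, where $\sigma=\lceil\sqrt n\rceil$. Otherwise replace $s$ by $\sigma$. This increases $t$ by at least $\sigma$, so the right side of (4) becomes at least $n$, while the left side remains at most $n$.

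*Interpolation.* Let $d=\lfloor Aw/s\rfloor$, so that $d\le t-k$ and $Aw<s(d+1)\le2n$. Write $y(x)$ for the value received at $x$. Find polynomials $P,Q_0,\dots,Q_{s-1}$, not all zero, with $\deg P<t$ and $\deg Q_\ell\le d$, such that
$$\sum_{\ell=0}^{s-1}Q_\ell(x)\,y(\gamma^\ell x)=P(x)$$
at the first $w$ points $x$ of each present block. They exist because there are $t+s(d+1)$ unknowns and only $Mw=t+Aw$ equations.

If $Mw>s+1$, apply the Fact with weight $0$ on $P$ and weight $t-1-d$ on each $Q_\ell$. Since $s=O(\sqrt n)$, this costs $O(n^2)$. Otherwise the system has size $O(s)$, and Gaussian elimination costs $O(s^3)=O(n^2)$.

Define $Lh=\sum_\ell Q_\ell(X)h(\gamma^\ell X)$. For a candidate $f$, the polynomial $Lf-P$ has degree less than $t$ and at least $t$ roots, so $Lf=P$. In particular, some $Q_\ell$ is nonzero.

*Division.* Let $e=\max_\ell\deg Q_\ell$, and let $B(Z)=\sum_\ell b_\ell Z^\ell\ne0$, where $b_\ell$ is the coefficient of $X^e$ in $Q_\ell$. The polynomial $L(X^j)=X^j\sum_\ell\gamma^{\ell j}Q_\ell(X)$ has terms only in degrees $j,\dots,j+e$, and its coefficient of $X^{j+e}$ is $B(\gamma^j)$.

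Write $f=\sum_j a_jX^j$, with $a_j=0$ for $j\ge k$. For $j=k-1,\dots,0$, compare the coefficients of $X^{j+e}$ in $Lf=P$. If $B(\gamma^j)\ne0$, this expresses $a_j$ as an affine function of $a_{j+1},\dots,a_{j+e}$. Otherwise leave $a_j$ as a new unknown, which happens at most $\deg B\le s-1$ times. We obtain
$$f=h_0+z_1h_1+\dots+z_lh_l,\qquad l\le\min(s-1,k),$$
with known polynomials $h_i$ of degree less than $k$ and unknown scalars $z_i$. Each $j$ costs $O(s(d+1))=O(n)$ operations, including the computation of $L(X^j)$. The total is $O(n^2)$.

*Extra evaluations.* While $l>0$, remove the last unknown as follows. If $h_l=0$, drop it. Otherwise try at most $k$ points to find $\lambda\in\mathbb F_q$ with $h_l(\lambda)\ne0$, add $\lambda$ to $\Lambda$, and substitute
$$z_l=\frac{f(\lambda)-h_0(\lambda)-\sum_{1\le i<l}z_ih_i(\lambda)}{h_l(\lambda)}.$$
Each step costs $O(k^2+lk)=O(k^2)$, and after at most $s-1$ steps $f$ is known. The values $f(\lambda)$ affect only $h_0$, so all of $\Lambda$ can be chosen before any of them is requested. The total cost is $O(n^2+sk^2)$. $\blacksquare$
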